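\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}\newcommand{\bn}{\mathbf{n}}\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bo}{\mathbf{0}}
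\newcommand{\bphi}{\bm{\phi}}\newcommand{\bvp}{\bm{\varphi}}\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bnu}{\bm{\nu}}\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cH}{\mathcal{H}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Signorini problems and boundary control with polyhedral constraints]
{Optimal regularity for Signorini problems with polyhedral constraints in all dimensions, and pointwise error estimates for Stokes boundary control in a periodic channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A constrained Dirichlet control of a Stokes flow, sought in the energy space, solves a vector valued Signorini problem for the Laplacian. We determine the optimal regularity of this problem on a flat boundary, in every dimension $d\ge2$, when the boundary values lie in a convex polyhedron $K\subset\R^m$. For loads in $L^q$, $q>2d$, solutions are of class $C^{1,\alpha}$, where $\alpha=\alpha_d(K)\in(0,\frac12]$ is given by a constrained eigenvalue problem on a hemisphere. The exponent is sharp unless $K$ is an affine space. It equals the scalar exponent $\frac12$ exactly when $K$ has no obtuse dihedral angle. In contrast with the scalar theory, it can be smaller for $d=3$ than for $d=2$; our example has $m=7$. We then analyse a two level finite element method for the control problem in a periodic channel in two and three dimensions. For targets in $L^q$, and on quasi-uniform meshes whose stiffness matrix has nonpositive off-diagonal entries, the control converges in the maximum norm at the rate $h^{1+\alpha}|\ln h|$. This power of $h$ is also sharp unless $K$ is affine. No assumption is made on the contact set.
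\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The subject of this paper is the Dirichlet boundary control problem
\begin{equation}\label{eq:cost}
\min\ J(\bu,\by)=\frac12\|\bu-\bu_d\|_0^2+\frac\rho2\|\nabla\by\|_0^2
\end{equation}
subject to
\begin{equation}\label{eq:stokes}
\begin{aligned}
-\Delta\bu+\nabla p&=\bff,\quad \nabla\cdot\bu=0&&\text{in }\Omega,\\
\bu&=\by&&\text{on }\Gamma_C,\\
\partial_n\bu-p\bn&=\bo&&\text{on }\Gamma_N,
\end{aligned}
\end{equation}
with the control constraint
\[
\by(x)\in K\quad\text{for a.e. }x\in\Gamma_C .
\]
Here $\Omega$ is a periodic channel in two or three dimensions and $K$ is a convex polyhedron of admissible velocities. Section \ref{sec:cont} gives the precise setting.

One way to formulate Dirichlet control in the energy space is to penalize the $H^{1/2}$ seminorm on the boundary. This is analysed in \cite{OPS,Wi} for the Poisson equation and in \cite{GMSZ} for the Stokes system. Another way, introduced in \cite{CGN}, is to penalize an extension of the control as in \eqref{eq:cost}. Gudi and Sau \cite{GS} applied it to planar Stokes flow with an outflow boundary, so that all velocity components can be controlled, and they took $K$ to be a box. Following \cite{DH}, they proved that a two level method has order $\frac12+\delta$ in the energy norm if the solution lies in $\mathbf H^{3/2+\delta}$. The regularity of the control is governed by the Signorini problem
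\begin{equation}\label{eq:sig}
\Delta\by=\bo\ \text{ in }\Omega,\qquad \by\in K,\quad \bmu\cdot(\bk-\by)\ge0\ \text{ for all }\bk\in K\quad\text{on }\Gamma_C,
\end{equation}
where $\bmu=\partial_n\by-\rho^{-1}(\partial_n\bphi-r\bn)$ and $(\bphi,r)$ is the adjoint state.

For a box, \eqref{eq:sig} splits into scalar problems, whose optimal regularity is $C^{1,1/2}$ by the theorem of Athanasopoulos and Caffarelli \cite{AC}. Restrictions on the direction or the size of a velocity couple its components, and the scalar theory no longer applies. Systems with convex boundary constraints were studied by Arkhipova and Ural'tseva. They proved H\"older continuity of the gradient in \cite{AU1}, to our knowledge for smooth constraint sets, and they treated arbitrary convex sets in \cite{AU2}. We know of no published determination of the optimal exponent for general polyhedra. On the numerical side, maximum norm estimates for scalar obstacle problems go back to \cite{Ba,Ni}. For the planar scalar Signorini problem they are proved in \cite{CH}, under assumptions on the contact set.

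Our main result is Theorem \ref{thm:reg}. On a flat boundary, in every dimension $d\ge2$ and for every polyhedron $K\subset\R^m$, solutions with loads in $L^q$, $q>2d$, are of class
\[
C^{1,\alpha},\qquad \alpha=\alpha_d(K)\in(0,\tfrac12].
\]
The number $\alpha_d(K)$ has a variational description, and no larger exponent is possible unless $K$ is affine. By Theorem \ref{thm:value}, the exponent is $\frac12$ if and only if $K$ has no obtuse dihedral angle. That theorem also gives the exponent explicitly for $d=2$, and for products of polygons and intervals in every dimension. The worst scalar singularity is always two dimensional. Example \ref{ex:seven}, with $d=3$ and $m=7$, shows that this fails for systems.

The same exponent decides the accuracy of the two level method. For $d=2,3$, $\bu_d\in\mathbf L^q(\Omega)$ with $q>2d$, and meshes satisfying (M1) and (M2) of Section \ref{sec:disc}, Theorem \ref{thm:error} gives
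\[
\|\by-\by_h\|_{L^\infty(\Omega)}\le Ch^{1+\alpha_d(K)}|\ln h| .
\]
Theorem \ref{thm:sharp} shows that the power is sharp for every $K$ that is not affine. Up to the logarithm, boxes therefore give the pointwise order $\frac32$. If a bound on the tangential speed in three dimensions is modelled by a regular $N$-gon, $N\ge4$, the worst case order is only $1+\frac2N$.

The regularity proof is an induction on the dimension of a corner of $K$, in the spirit of the work of Gromov and Schoen \cite{GrS} on singular targets. A solution either decays at the critical rate or, below some scale, solves the problem for a simpler cone. We use the Weiss energy of \cite{GP} and two ideas of Colombo, Spolaor and Velichkov \cite{CSV}. One is to match the low spherical modes with explicit solutions. The other is to improve a competitor by changing the homogeneity of one mode. In the error analysis, scalar comparison is replaced by a convex function of the kind that Dupuis and Ishii \cite{DI} constructed for the Skorokhod problem. The linear estimates use weighted norms in the tradition of \cite{Ni}.

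Section \ref{sec:cont} states the control problem and its optimality condition. Section \ref{sec:reg} contains the regularity theory. The discrete problem is described in Section \ref{sec:disc} and its error is estimated in Section \ref{sec:err}. Section \ref{sec:ex} proves sharpness and gives examples.

\section{Continuous Control Problem}\label{sec:cont}
\subsection{Notations}
Let $d\in\{2,3\}$ and
\[
\Omega=(\R/\mathbb Z)^{d-1}\times(0,1),\qquad \Gamma_C=\{x_d=0\},\qquad\Gamma_N=\{x_d=1\}.
\]
We write $x=(x',x_d)$ and use bold letters for vector fields. The norms of $H^k(\Omega)$ and $L^\infty(\Omega)$ are $\|\cdot\|_k$ and $\|\cdot\|_\infty$, and $(\cdot,\cdot)$ is the $L^2$ product. A \emph{polyhedron} is a nonempty set
\[
K=\{\bk\in\R^m:\ \bn_i\cdot\bk\ge b_i\text{ for all }i\},
\]
given by finitely many unit vectors $\bn_i$. It is a \emph{cone} if all $b_i$ vanish. A cone is \emph{pointed} if it contains no line. In the control problem $m=d$.

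Let $\bV$ and $\bQ$ consist of the fields in $\mathbf H^1(\Omega)$ that vanish on $\Gamma_C$ and on $\Gamma_N$, respectively. Put $X=\bV\times L^2(\Omega)$ and $a(\bu,\bz)=(\nabla\bu,\nabla\bz)$. For pairs $U=(\bu,p)$ and $Z=(\bz,\chi)$ let $\|U\|=\|\bu\|_1+\|p\|_0$ and
\[
\cB(U,Z)=a(\bu,\bz)-(p,\nabla\cdot\bz)-(\chi,\nabla\cdot\bu).
\]
This form is symmetric and inf-sup stable on $X$. We call a functional
\[
\ell(Z)=(\bF,\bz)+(\bF',\nabla\bz)+(G,\chi)
\]
\emph{regular} if $\|\ell\|_*=\|\bF\|_0+\|\bF'\|_1+\|G\|_1$ is finite. Since $\Gamma_C$ and $\Gamma_N$ are smooth and disjoint, elliptic theory \cite{ADN} gives the following facts for a pair $U$ with $\cB(U,\cdot)=\ell$ on $X$.
\begin{itemize}
\item[(R1)] If $\bu=\bw$ on $\Gamma_C$, then $\|\bu\|_2+\|p\|_1\le C(\|\ell\|_*+\|\bw\|_2)$. By interpolation, $U\in\mathbf H^{3/2}\times H^{1/2}$ if $\ell$ is regular and $\bu|_{\Gamma_C}\in\mathbf H^1(\Gamma_C)$.
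\item[(R2)] If $U\in X$, $\ell(Z)=(\bF,\bz)$ and $2\le q<\infty$, then $\|\bu\|_{W^{2,q}}+\|p\|_{W^{1,q}}\le C\|\bF\|_{L^q}$.
\end{itemize}
We also use the corresponding estimates for the Laplacian on $\bQ$.

\subsection{The model problem}
Fix $\rho>0$ and $\bff,\bu_d\in\mathbf L^2(\Omega)$. The state with data $(\bff,\bx)$, where $\bx\in\bQ$, is the pair $U=(\bu,p)$ with $\bu-\bx\in\bV$ and $\cB(U,Z)=(\bff,\bz)$ for all $Z\in X$. We write $\bu=S(\bff,\bx)$. The problem is to minimize $J(S(\bff,\bx),\bx)$ over
\[
\bQ_{ad}=\{\bx\in\bQ:\ \bx\in K\text{ a.e. on }\Gamma_C\}.
\]

For $\bF\in\mathbf L^2(\Omega)$ define $\Theta\bF\in\bQ$ by
\begin{equation}\label{eq:Theta}
\rho\,a(\Theta\bF,\bx)=-(\bF,S(\bo,\bx))\quad\text{for all }\bx\in\bQ .
\end{equation}
The \emph{adjoint state} of $\bF$ is the pair $\Phi=(\bphi,r)\in X$ with $\cB(\Phi,Z)=(\bF,\bz)$ on $X$. By Green's formula, the right side of \eqref{eq:Theta} equals $\int_{\Gamma_C}(\partial_n\bphi-r\bn)\cdot\bx$. Hence $\Theta\bF$ is harmonic, and for $2\le q<\infty$
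\begin{equation}\label{eq:Thetareg}
\rho\,\partial_n\Theta\bF=\partial_n\bphi-r\bn\ \text{ on }\Gamma_C,\qquad\|\Theta\bF\|_{W^{2,q}}\le C\|\bF\|_{L^q}.
\end{equation}
Let $\Pi$ be the projection of $\bQ$ onto $\bQ_{ad}$ in the inner product $a$.

\begin{proposition}[\bf Continuous optimality system]\label{prop:opt}
There is a unique optimal control $\by$. It is characterized by $\bu=S(\bff,\by)$ and $\by=\Pi\Theta(\bu-\bu_d)$.
\end{proposition}
\begin{proof}
The reduced functional is continuous and strongly convex, and $\bQ_{ad}$ is closed, convex and nonempty. Its unique minimizer is characterized by $\rho\,a(\by,\bx-\by)+(\bu-\bu_d,S(\bo,\bx-\by))\ge0$ for all $\bx\in\bQ_{ad}$. Now use \eqref{eq:Theta}.
\end{proof}

\section{Regularity Analysis}\label{sec:reg}
In this section, except in Theorem \ref{thm:control}, the dimensions $d\ge2$ and $m\ge1$ are arbitrary. We fix $d<q<\infty$ and put $\gamma=1-d/q$. Let $B_t^+=\{|x|<t,\ x_d>0\}$, with flat boundary $B_t'$, and let $\Sigma=\{|\omega|=1,\ \omega_d>0\}$.

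Let $\bg\in\mathbf L^q$. We say that $\bv\in H^1(B_t^+;\R^m)$ \emph{solves $(K,\bg)$ in $B_t^+$} if $\bv\in K$ on $B_t'$ and
\begin{equation}\label{eq:local}
\int_{B_t^+}\nabla\bv:\nabla\bxi\ge\int_{B_t^+}\bg\cdot\bxi
\end{equation}
for every $\bxi\in H^1$ that vanishes for $|x|=t$ and satisfies $\bv+\bxi\in K$ on $B_t'$. The radius is $1$ unless stated otherwise.

\subsection{The critical exponent}
Put $\Lambda_\kappa=\kappa(\kappa+d-2)$, $c_d=\int_\Sigma\omega_d^2=|B_1^+|$ and
\[
A_\kappa(\bvp,\bpsi)=\int_\Sigma(\nabla\bvp:\nabla\bpsi-\Lambda_\kappa\,\bvp\cdot\bpsi),\qquad A_\kappa(\bvp)=A_\kappa(\bvp,\bvp).
\]
Below $\Lambda_2$, the only Dirichlet eigenfunction of $\Sigma$ is $\omega_d$, with eigenvalue $\Lambda_1$. The Neumann eigenfunctions below $\Lambda_2$ are spanned by $1,\omega_1,\dots,\omega_{d-1}$. Polar coordinates give, for $\kappa>0$,
\begin{equation}\label{eq:polar}
\int_{B_1^+}\nabla(|x|^\kappa\bvp):\nabla\bxi-\kappa\int_\Sigma\bvp\cdot\bxi=\int_0^1t^{\kappa+d-3}A_\kappa(\bvp,\bxi(t\,\cdot))\,dt .
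\end{equation}
For a cone $P$ let $Y_P=\{\bvp\in H^1(\Sigma;\R^m):\bvp\in P\text{ on }\partial\Sigma\}$. By \eqref{eq:polar}, $|x|^\kappa\bvp$ solves $(P,\bo)$ if and only if
\begin{equation}\label{eq:hom}
\bvp\in Y_P,\qquad A_\kappa(\bvp)=0,\qquad A_\kappa(\bvp,\bpsi)\ge0\ \text{ for all }\bpsi\in Y_P .
\end{equation}
For $\bnu\in\R^m$, Green's formula gives
\begin{equation}\label{eq:green}
A_\kappa(\bvp,\omega_d\bnu)=-(\Lambda_\kappa-\Lambda_1)\int_\Sigma\omega_d\,\bvp\cdot\bnu-\int_{\partial\Sigma}\bvp\cdot\bnu .
\end{equation}
For $\kappa>1$ we may therefore define the quadratic form
\[
A_\kappa^*(\bvp)=\max_{\bnu\in\R^m}A_\kappa(\bvp-\omega_d\bnu).
\]
At the maximum, $\bvp-\omega_d\bnu$ is $A_\kappa$-orthogonal to $\omega_d\R^m$.

\begin{lemma}[\bf Critical degree of a cone]\label{lem:degree}
Let $P\ne\{\bo\}$ be a pointed cone. There is a smallest $\kappa>1$, denoted $\kappa_d(P)$, for which $(P,\bo)$ has a nonzero homogeneous solution of degree $\kappa$. It satisfies $\kappa_d(P)\le\frac32$. For $\kappa>1$,
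\[
A_\kappa^*\ge0\text{ on }Y_P\quad\Longleftrightarrow\quad\kappa\le\kappa_d(P).
\]
\end{lemma}
\begin{proof}
Adding $\omega_d\bnu$ to $\bvp$ changes neither its trace nor $A_\kappa^*(\bvp)$. If $\int_\Sigma\omega_d\bvp=\bo$, then \eqref{eq:green} yields
\[
A_\kappa^*(\bvp)=A_\kappa(\bvp)+\frac{1}{c_d(\Lambda_\kappa-\Lambda_1)}\Big|\int_{\partial\Sigma}\bvp\Big|^2 .
\]
Let $\mathfrak a(\kappa)$ be the minimum of $A_\kappa^*$ over such $\bvp\in Y_P$ of unit $L^2$ norm. The minimum is attained, and $\mathfrak a$ is continuous and strictly decreasing.

Suppose $\mathfrak a(\kappa_j)\le0$ with $\kappa_j\downarrow1$. The minimizers have a weak limit point $\bvp\in Y_P$ of unit norm, orthogonal to $\omega_d$, with $\int_\Sigma|\nabla\bvp|^2\le\Lambda_1$ and $\int_{\partial\Sigma}\bvp=\bo$. As $P$ is pointed, $\bvp$ vanishes on $\partial\Sigma$. This contradicts $\Lambda_1<\Lambda_2$. Hence $\mathfrak a>0$ near $1$.

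If $\bvp\ne\bo$ satisfies \eqref{eq:hom} with $\kappa>1$, then it is $A_\kappa$-orthogonal to $\omega_d\R^m$ and does not belong to that space. So $A_\kappa^*(\bvp)=0$ and $\mathfrak a(\kappa)\le0$. The solution $\operatorname{Re}(x_1+\mathrm ix_d)^{3/2}\bk$, with $\bo\ne\bk\in P$, gives $\mathfrak a(\frac32)\le0$. Thus $\mathfrak a$ has a unique zero $\kappa\in(1,\frac32]$, and no degree in $(1,\kappa)$ occurs.

At this zero take a minimizer $\bvp$ and make it $A_\kappa$-orthogonal to $\omega_d\R^m$. Then $A_\kappa(\bvp)=0$. For $\bpsi\in Y_P$ and $t>0$ we have $0\le A^*_\kappa(\bvp+t\bpsi)=2tA_\kappa(\bvp,\bpsi)+t^2A_\kappa^*(\bpsi)$. Letting $t\to0$ gives \eqref{eq:hom}.
\end{proof}

A homogeneous harmonic function of degree in $(1,2)$ that is zero on $\{x_d=0\}$ vanishes. So a solution of critical degree has nonzero trace and takes values in $\operatorname{span}P$. In particular, $\kappa_d(P)$ does not depend on the ambient space. We set $\kappa_d(\{\bo\})=\frac32$. The lemma implies
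\begin{equation}\label{eq:rules}
P\subset P'\ \Longrightarrow\ \kappa_d(P)\ge\kappa_d(P'),\qquad\kappa_d(P\times P')=\min\{\kappa_d(P),\kappa_d(P')\}.
\end{equation}

For $\bk\in K$, the tangent cone $T_\bk K$ is the orthogonal sum of a linear space and a pointed cone $P_\bk$. We call the finitely many $P_\bk$ the \emph{corners} of $K$ and define
\begin{equation}\label{eq:alpha}
\alpha_d(K)=\min_{\bk\in K}\kappa_d(P_\bk)-1\in(0,\tfrac12].
\end{equation}
The dihedral angles of $K$ are the openings of its two dimensional corners. Let $\theta(K)$ be the maximum of $\pi/2$ and all angles between two nonzero vectors of the same corner.

\begin{theorem}[\bf Value of the exponent]\label{thm:value}
Let $K$ be a polyhedron and $d\ge2$.
\begin{enumerate}
\item[(a)] $\alpha_d(K)\le\alpha_2(K)=1-\theta(K)/\pi$.
\item[(b)] Equality holds if $K$ is an orthogonal product of polyhedra of dimension at most two.
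\item[(c)] $\alpha_d(K)=\frac12$ if and only if no dihedral angle of $K$ exceeds $\pi/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\kappa=1+\beta$ with $0<\beta\le\frac12$, and let $c=\cos\pi\beta\ge0$. For a unit vector $e\in\R^{d-1}$ write $(e\cdot x',x_d)=s(\cos\vartheta,\sin\vartheta)$ and put $\psi_e=s^\kappa\sin(\kappa(\pi-\vartheta))/\sin\kappa\pi$. This harmonic function has trace $(e\cdot x')_+^\kappa$. Computing its normal derivative gives
\begin{equation}\label{eq:flux}
A_\kappa(\psi_e,\chi)=\frac{\kappa}{\sin\pi\beta}\int_{\partial\Sigma}\big((e\cdot\omega')_-^\beta+c\,(e\cdot\omega')_+^\beta\big)\chi .
\end{equation}
In particular $A_\kappa^*=A_\kappa$ on combinations of the $\psi_e$. With $I=\frac{\kappa}{\sin\pi\beta}\int_{\partial\Sigma}(\omega_1)_+^{2\beta+1}$ we obtain
\begin{equation}\label{eq:pair}
A_\kappa^*(\psi_e\ba+\psi_{-e}\bb)=I\big(c|\ba|^2+c|\bb|^2+2\,\ba\cdot\bb\big).
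\end{equation}

(a) Let $P\ne\{\bo\}$ be a corner, let $\theta$ be the maximum of $\pi/2$ and its largest angle, and take $\kappa=\kappa_d(P)$. Then \eqref{eq:pair} is nonnegative for all unit vectors $\ba,\bb\in P$. Hence $c\ge-\cos\theta$, that is, $\beta\le1-\theta/\pi$. If $d=2$, the critical solution has the form in \eqref{eq:pair} and makes that expression zero. Since $2\,\ba\cdot\bb\ge(|\ba|^2+|\bb|^2)\cos\theta$, we get $c\le-\cos\theta$.

(b) By \eqref{eq:rules} it suffices to prove $\kappa_d(P)\ge2-\theta/\pi$ for a wedge $P=\{\bk\in\R^2:\bn_1\cdot\bk\ge0,\ \bn_2\cdot\bk\ge0\}$ of opening $\theta\in[\pi/2,\pi)$. Take $\beta=1-\theta/\pi$, so that $c=\bn_1\cdot\bn_2$. The function $\eta_e=\psi_e-c\psi_{-e}$ satisfies
\[
A_\kappa(\eta_e,\chi)=\kappa\sin\pi\beta\int_{\partial\Sigma}(e\cdot\omega')_-^\beta\chi .
\]
With $I'=I\sin^2\pi\beta$ this gives $A_\kappa(\eta_e)=-cI'$, and H\"older's inequality gives $A_\kappa(\eta_e,\eta_{e'})\le I'$. Also $(\Lambda_1-\Lambda_\kappa)\int_\Sigma\eta_e\,e\cdot\omega'=A_\kappa(\eta_e,e\cdot\omega')<0$. By symmetry, $\int_\Sigma\eta_e\omega'$ is thus a fixed positive multiple of $e$.

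Let $\bvp\in Y_P$. As $\bn_1,\bn_2$ is a basis, we can choose $s_i\ge0$ and unit vectors $e_i$ so that $\bm\eta=s_1\eta_{e_1}\bn_1+s_2\eta_{e_2}\bn_2$ has the same moments as $\bvp$ against $\omega_1,\dots,\omega_{d-1}$. Then choose $\bnu$ so that $\bpsi=\bvp-\omega_d\bnu-\bm\eta$ has mean zero. Now $\bpsi$ is orthogonal to the Neumann eigenfunctions below $\Lambda_2$, so $A_\kappa(\bpsi)\ge0$. Moreover $A_\kappa(\bm\eta,\bvp)\ge0$, because $\bn_i\cdot\bvp\ge0$ on $\partial\Sigma$. Therefore
\[
A_\kappa^*(\bvp)\ge A_\kappa(\bpsi+\bm\eta)=A_\kappa(\bpsi)+2A_\kappa(\bm\eta,\bvp)-A_\kappa(\bm\eta)\ge cI'(s_1-s_2)^2\ge0,
\]
and Lemma \ref{lem:degree} applies.

(c) An obtuse dihedral angle gives $\alpha_d(K)<\frac12$ by (a). Suppose there is none. A spherical polytope without obtuse dihedral angles is a simplex \cite{Cox}, so every corner $P$ is simplicial. The Gram matrix of its inner unit normals $\bn_i\in\operatorname{span}P$ is $G=\mathrm{Id}-E$, where $E$ has nonnegative entries. Since $G$ is positive definite, the spectral radius of $E$ is less than one by Perron's theorem. The binomial series then shows that $G^{-1/2}$ has nonnegative entries. So the isometry $\bk\mapsto G^{-1/2}(\bn_i\cdot\bk)_i$ maps $P$ into an orthant. By (b) and \eqref{eq:rules}, $\kappa_d(P)=\frac32$.
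\end{proof}

\subsection{Some local estimates}
\begin{lemma}[\bf Comparison]\label{lem:comp}
Let $\bv_j$ solve $(K,\bg_j)$ for $j=1,2$, and put $\bw=\bv_1-\bv_2$ and $\bg=\bg_1-\bg_2$. For $t<1$,
\begin{align*}
\|\bw\|_{L^\infty(B_t^+)}+\|\nabla\bw\|_{L^2(B_t^+)}&\le C_t\big(\|\bw\|_{L^2(B_1^+)}+\|\bg\|_{L^q}\big),\\
\|\bw\|_{L^2(B_1^+)}&\le C\big(\|\bw\|_{L^2(\Sigma)}+\|\bg\|_{L^q}\big).
\end{align*}
Moreover, every solution is continuous on $B_1^+\cup B_1'$.
\end{lemma}
\begin{proof}
By convexity we may test the two inequalities with $\mp\vartheta\bw$, where $0\le\vartheta\le1$. Adding them gives $\int\nabla\bw:\nabla(\vartheta\bw)\le\int\vartheta\,\bg\cdot\bw$. Let $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$. The choice $\vartheta=\eta^2$ gives the gradient bound. The choice $\vartheta=\tau\eta(|\bw|^2+\tau^2)^{-1/2}$ gives, after dividing by $\tau$ and letting $\tau\to0$,
\[
\int\nabla|\bw|\cdot\nabla\eta\le\int|\bg|\eta .
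\]
So the even extensions satisfy $-\Delta|\bw|\le|\bg|$ in $B_1$. The other two bounds are the usual estimates for subsolutions. Comparing a solution with its tangential translates shows that its trace is continuous. The solution of Poisson's equation with this trace is then continuous up to $B_1'$.
\end{proof}

We note three consequences. First, for a cone one may take $\bv_2=\bo$. Second, suppose that solutions converge weakly in $H^1$ and that their loads tend to zero in $L^q$. Then they converge uniformly and in $H^1$ on every smaller half ball, and the limit solves $(K,\bo)$.

Third, the problem can be \emph{localized}. Suppose that $K$ and $\bk+T_\bk K$ agree within distance $2\varepsilon$ of $\bk$, and that $|\bv-\bk|\le\varepsilon$ on $B_t'$. Then $\bv-\bk$ solves $(T_\bk K,\bg)$ in $B_t^+$. Indeed, if $\bxi$ is admissible for the cone, a small multiple of $\bxi\min\{1,j/|\bxi|\}$ is admissible for $K$, and we let $j\to\infty$.

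\begin{lemma}[\bf Confinement to a face]\label{lem:face}
Let $P$ be a cone, let $\bnu\cdot\bk\le0$ for all $\bk\in P$, and put $F=P\cap\bnu^\perp$. There is $\varepsilon>0$ such that every solution of $(P,\bg)$ with $\|\bv-x_d\bnu\|_{L^2}+\|\bg\|_{L^q}\le\varepsilon$ solves $(F,\bg)$ in $B_{1/4}^+$.
\end{lemma}
\begin{proof}
It suffices to show that $\bv\in F$ on $B_{1/4}'$. Since $P$ is finitely generated, $-\bnu\cdot\bk\ge c_0\dist(\bk,F)$ on $P$ for some $c_0>0$. Put $\bw=\bv-x_d\bnu$ and $\delta=\dist(\bw,F)$. The field $x_d\bnu$ solves $(P,\bo)$, so Lemma \ref{lem:comp} gives $\delta\le|\bw|\le C\varepsilon$ in $B_{1/2}^+$.

The function $D_\tau=(\dist(\cdot,F)^2+\tau^2)^{1/2}$ is convex and has a Lipschitz gradient. For $\eta$ as above, $\bxi=-\tau\eta\,(\nabla D_\tau)(\bw)$ is admissible, because on $B_1'$ it moves $\bv$ towards its nearest point in $F$. Insert it in \eqref{eq:local} and use $\int\nabla(x_d\bnu):\nabla\bxi=-\int_{B_1'}\bnu\cdot\bxi$. Dropping the term that is nonnegative by convexity and letting $\tau\to0$, we obtain
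\begin{equation}\label{eq:delta}
\int_{B_1^+}\nabla\delta\cdot\nabla\eta+c_0\int_{B_1'\cap\{\delta>0\}}\eta\le\int_{B_1^+}|\bg|\eta .
\end{equation}

Fix $x_0\in B_{1/4}'$. Let $\psi$ be the Newtonian potential of the even extension of $|\bg|$, minus its first order Taylor polynomial at $x_0$. Then $\psi$ is even in $x_d$, $-\Delta\psi=|\bg|$ and $|\psi|\le C\varepsilon|x-x_0|^{1+\gamma}$. With $A=(d-1+\gamma)/\gamma$ define
\[
b=\psi+M\varepsilon\big(|x-x_0|^{1+\gamma}-Ax_d^{1+\gamma}\big)+c_0x_d .
\]
Then $-\Delta b\ge|\bg|$, and $\partial_db=c_0$ on $B_1'$. Choose $M$ large and then $\varepsilon\le c_0/(MA)$. This makes $b\ge0$ in $B_{1/4}^+(x_0)$ and $b\ge\delta$ on its spherical boundary. The function $\eta=(\delta-b)_+$, extended by zero outside this half ball, vanishes where $\delta=0$. Using it in \eqref{eq:delta} and in the inequality for $b$ gives $\int|\nabla\eta|^2\le0$. Hence $\delta(x_0)\le b(x_0)=0$.
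\end{proof}

Let $\bv$ solve $(P,\bg)$ for a cone $P$, and let $\kappa>0$. For $0<t\le1$ the field $\bv_t=t^{-\kappa}\bv(t\,\cdot)$ solves $(P,\bg_t)$, where $\bg_t=t^{2-\kappa}\bg(t\,\cdot)$. Put
\[
\cW(\bw)=\int_{B_1^+}|\nabla\bw|^2-\kappa\int_\Sigma|\bw|^2,\qquad W(t)=\cW(\bv_t),\qquad\cH(t)=\int_\Sigma|\bv_t|^2 .
\]
Let $\bz_t$ be the homogeneous extension of $\bv_t|_\Sigma$ of degree $\kappa$, and let $l=d-2+2\kappa$. The functions $\cH$ and $W$ are locally absolutely continuous, and for a.e.\ $t$
\begin{align}
t\cH'&=2W-2\int_{B_1^+}\bg_t\cdot\bv_t,\label{eq:H}\\
tW'&=l\big(\cW(\bz_t)-W\big)+\int_\Sigma|x\cdot\nabla\bv_t-\kappa\bv_t|^2 .\label{eq:W}
\end{align}
The first identity follows by testing with $\pm\eta(|x|)\bv$. The second is direct differentiation together with $l\,\cW(\bz_t)=A_\kappa(\bv_t)$; compare \cite[(2.1)]{CSV}. If $\bzeta=\bv_t$ on $\Sigma$ and $\bzeta\in P$ on $B_1'$, then \eqref{eq:local} and Poincar\'e's inequality give
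\begin{equation}\label{eq:min}
\cW(\bzeta)-W(t)\ge\int|\nabla(\bzeta-\bv_t)|^2+2\int\bg_t\cdot(\bzeta-\bv_t)\ge-C\|\bg_t\|_{L^q}^2 .
\end{equation}
The next lemma is what allows us to reach the critical exponent itself.

\begin{lemma}[\bf Differential inequality for the Weiss energy]\label{lem:weiss}
If $P\neq\{\bo\}$ is pointed and $1<\kappa=1+\alpha\le\kappa_d(P)$, then $tW'\ge-\alpha W-C\|\bg_t\|_{L^q}^2$ for a.e.\ $t$.
\end{lemma}
\begin{proof}
Write $\bv_t|_\Sigma=\bvp+\omega_d\bnu$, with $\bvp$ $A_\kappa$-orthogonal to $\omega_d\R^m$. Lemma \ref{lem:degree} gives $A_\kappa(\bvp)=A_\kappa^*(\bv_t)\ge0$. The field $\bzeta=|x|^\kappa\bvp+x_d\bnu$ is admissible in \eqref{eq:min}. By \eqref{eq:polar} and $\Lambda_\kappa-\Lambda_1=\alpha(l-\alpha)$,
\[
l\,\cW(\bz_t)=A_\kappa(\bvp)-\alpha(l-\alpha)c_d|\bnu|^2,\qquad l\,\cW(\bzeta)=A_\kappa(\bvp)-\alpha l\,c_d|\bnu|^2 .
\]
Thus $l(\cW(\bz_t)-\cW(\bzeta))=\alpha^2c_d|\bnu|^2\ge-\alpha\cW(\bzeta)$. Now \eqref{eq:W} yields $tW'\ge-\alpha W+(l-\alpha)(\cW(\bzeta)-W)$, and \eqref{eq:min} finishes the proof.
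\end{proof}

\begin{lemma}[\bf Reduction to a simpler cone]\label{lem:red}
Let $P$ be a pointed cone with nonempty interior, and let $0<\bar\kappa<\kappa_d(P)$. There is $\sigma\in(0,1)$ with the following property. If $\bv$ solves $(P,\bg)$ and
\[
\int_\Sigma|\bv|^2=1,\qquad\int_{B_1^+}|\nabla\bv|^2\le\bar\kappa,\qquad\|\bg\|_{L^q}\le\sigma,
\]
then $\bv$ solves $(P',\bg)$ in $B_\sigma^+$, where $P'$ is either a proper face of $P$ or $T_\bk P$ with $\bk\ne\bo$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $\bv^j$ for $\sigma=1/j$. A subsequence converges to a solution $\bv$ of $(P,\bo)$ with $\int_\Sigma|\bv|^2=1$ and $\int|\nabla\bv|^2\le\bar\kappa$. If $\bk=\bv(0)\ne\bo$, then for large $j$ we can localize $\bv^j$ in a fixed half ball. As $\bk+T_\bk P=T_\bk P$, this is a contradiction. So $\bv(0)=\bo$.

Since $\bv$ is harmonic and nonzero, Lemma \ref{lem:comp} shows that $\cH>0$. By \eqref{eq:W} and \eqref{eq:min}, $W$ is nondecreasing for every $\kappa>0$. The frequency $N(t)=\kappa+W(t)/\cH(t)$ does not depend on $\kappa$, so it is nondecreasing as well. Put $N_0=N(0+)\le\bar\kappa$. Along a sequence $t\to0$, the fields $\bv(t\,\cdot)/\|\bv(t\,\cdot)\|_{L^2(\Sigma)}$ converge to a solution $\bar\bv\ne\bo$ with $\bar\bv(0)=\bo$ and constant frequency $N_0$. This limit is not constant, so $N_0>0$. By \eqref{eq:W} with $\kappa=N_0$, it is homogeneous of degree $N_0$.

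Lemma \ref{lem:comp}, applied to translates, shows that the tangential gradient of $\bar\bv$ is bounded near $0$. If $N_0<1$, this gradient must vanish by homogeneity. Then $\bar\bv$ is linear, which is absurd. Degrees in $(1,\kappa_d(P))$ do not occur. Hence $N_0=1$. Now \eqref{eq:hom} and \eqref{eq:green} give $\int_{\partial\Sigma}\bar\bv=\bo$, and the trace of $\bar\bv$ vanishes because $P$ is pointed. Thus $\bar\bv=x_d\bnu$ with $\bnu\ne\bo$, and \eqref{eq:local} gives $\bnu\cdot\bk\le0$ on $P$.

The face $F=P\cap\bnu^\perp$ is proper. Take $\varepsilon$ from Lemma \ref{lem:face}, and fix $t$ so that the rescaled $\bv$ is within $\varepsilon/2$ of $x_d\bnu$ in $L^2(B_1^+)$. For large $j$, that lemma applies to the same rescaling of $\bv^j$. So $\bv^j$ solves the problem for $F$ in $B_{t/4}^+$, a contradiction.
\end{proof}

\subsection{Optimal regularity}
\begin{theorem}[\bf Regularity of the Signorini problem]\label{thm:reg}
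Let $d\ge2$, let $K\subset\R^m$ be a polyhedron, and let $0<\alpha\le\alpha_d(K)$ with $\alpha<1-d/q$. Every solution of $(K,\bg)$ with $\bg\in\mathbf L^q$ belongs to $C^{1,\alpha}_{\rm loc}(B_1^+\cup B_1')$. If $K$ is a cone, then
\begin{equation}\label{eq:est}
\|\bv\|_{C^{1,\alpha}(B_{1/2}^+)}\le C\big(\|\bv\|_{L^2(B_1^+)}+\|\bg\|_{L^q(B_1^+)}\big).
\end{equation}
In particular, $\alpha=\alpha_d(K)$ is allowed when $q>2d$. If $K$ is not affine, some solution of $(K,\bo)$ is in no class $C^{1,\alpha'}$ with $\alpha'>\alpha_d(K)$ near the origin.
\end{theorem}
\begin{proof}
By continuity and localization, the regularity statement follows from \eqref{eq:est} for the tangent cones of $K$. We prove \eqref{eq:est} by induction on the dimension of the pointed part $P$ of the cone.

\emph{Step 1: Reductions.} The component of $\bv$ in the linear part of the cone solves a Neumann problem. The component orthogonal to the cone solves a Dirichlet problem. Both satisfy \eqref{eq:est} by $W^{2,q}$ estimates. This settles the case $P=\{\bo\}$ and lets us assume that $K=P$ has nonempty interior.

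The finitely many cones $P'$ of Lemma \ref{lem:red} have pointed parts of smaller dimension. Each corner of $P'$ is contained in a corner of $P$, so $\alpha_d(P')\ge\alpha_d(P)$ by \eqref{eq:rules}. The induction hypothesis therefore applies to every $P'$.

Put $\kappa=1+\alpha$, and let the bracket in \eqref{eq:est} equal one. It suffices to find, for each $x_0\in B_{3/4}'$, an affine map $\mathbf L$ with
\begin{equation}\label{eq:affine}
|\bv(x)-\mathbf L(x)|\le C|x-x_0|^\kappa
\end{equation}
in a half ball of fixed radius about $x_0$. Interior estimates for $\bv-\mathbf L$ on the balls $B_{x_d/2}(x)$, with $x_0=(x',0)$, then give \eqref{eq:est} in the usual way. After a translation, a fixed dilation and Lemma \ref{lem:comp}, we may assume $x_0=0$ and $\|\bv\|_{H^1(B_1^+)}+\|\bg\|_{L^q}\le1$. Then $\|\bg_t\|_{L^q}\le t^\varepsilon$ with $\varepsilon=\gamma-\alpha>0$.

\emph{Step 2: A stopping radius.} Let $M>1+\cH(1)$ be a large constant and put
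\[
t_0=\inf\{t>0:\ \cH\le M\text{ on }[t,1]\}.
\]
By Lemma \ref{lem:comp}, $\|\bv_t\|_{L^2(B_1^+)}+\|\bv_t\|_{L^\infty(B_{1/2}^+)}\le C\sqrt M$ for $t>t_0$. Hence
\begin{equation}\label{eq:growth}
|\bv(x)|\le C\sqrt M\max\{|x|,t_0\}^\kappa\quad\text{in }B_{1/2}^+ .
\end{equation}
If $t_0=0$, this is \eqref{eq:affine} with $\mathbf L=\bo$. Otherwise $\cH(t_0)=M$. Lemma \ref{lem:weiss} gives $(t^\alpha W)'\ge-Ct^{\alpha+2\varepsilon-1}$, and so
\[
W(t)\ge(t_0/t)^\alpha W(t_0)-Ct^{2\varepsilon}\quad\text{for }t_0\le t\le1 .
\]
Integrating \eqref{eq:H} from $t_0$ to $1$, we find
\[
M\le C\sqrt M+\frac2\alpha\max\{-W(t_0),0\},
\]
with $C$ independent of $M$, $t_0$ and $\bv$. For large $M$ this forces $W(t_0)\le-\alpha M/4$.

\emph{Step 3: Below the stopping radius.} Take $\sigma$ from Lemma \ref{lem:red} with $\bar\kappa=\kappa-\alpha/4$, and fix $M\ge\sigma^{-2}$ large enough for Step 2. Then that lemma applies to $\bv_{t_0}/\sqrt M$. The induction hypothesis gives $\|\bv_{t_0}\|_{C^{1,\alpha}(B_{\sigma/2}^+)}\le C$. Let $\mathbf L$ be the first order Taylor polynomial of $\bv$ at $0$. Scaling back gives \eqref{eq:affine} for $|x|\le\sigma t_0/2$, and also $|\mathbf L(x)|\le C(t_0^\kappa+t_0^\alpha|x|)$. For $\sigma t_0/2\le|x|<\frac12$, this bound and \eqref{eq:growth} give \eqref{eq:affine}. The induction is complete.

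\emph{Step 4: Sharpness.} If $K$ is not affine, the minimum in \eqref{eq:alpha} is attained at a corner $P_\bk\ne\{\bo\}$. Let $\bv$ be its critical solution. It solves $(T_\bk K,\bo)$ and is bounded in $B_1^+$. So $\bk+\tau\bv$ solves $(K,\bo)$ for small $\tau>0$. Along some boundary ray, $\bv$ is a nonzero multiple of $|x|^{1+\alpha_d(K)}$.
\end{proof}

\begin{theorem}[\bf Regularity of the optimal control]\label{thm:control}
Let $d\in\{2,3\}$, $\bff\in\mathbf L^2(\Omega)$ and $\bu_d\in\mathbf L^q(\Omega)$ with $2d<q<\infty$. Then $\by\in\mathbf C^{1,\alpha_d(K)}(\overline\Omega)$ and $(\bu,p)\in\mathbf H^{3/2}(\Omega)\times H^{1/2}(\Omega)$. Moreover, \eqref{eq:sig} holds at every point of $\Gamma_C$.
\end{theorem}
\begin{proof}
Put $\bF=\bu-\bu_d$ and suppose that $\bF\in\mathbf L^s(\Omega)$ with $d<s<\infty$. By \eqref{eq:Thetareg} and the trace theorem there is $\bw\in\mathbf W^{2,s}(\Omega)$ with $\bw=\bo$ and $\partial_n\bw=\partial_n\Theta\bF$ on $\Gamma_C$. By Proposition \ref{prop:opt}, $\by-\bw$ solves $(K,\Delta\bw)$ near each point of $\Gamma_C$. Away from $\Gamma_C$ the harmonic function $\by$ is smooth.

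Since $H^1\subset L^6$, we may first take $s=\min\{q,6\}$. Theorem \ref{thm:reg} gives $\by\in\mathbf C^1(\overline\Omega)$. Then (R1) gives the claim about $(\bu,p)$, and so $\bu\in\mathbf L^q(\Omega)$. A second application with $s=q$ gives the exponent $\alpha_d(K)$. Finally, $\bmu=\partial_n(\by-\Theta\bF)$ is continuous, and the test functions $\by+\eta(\bk-\by)$ give \eqref{eq:sig}.
\end{proof}

\section{Discrete Control Problem}\label{sec:disc}
Let $\cT_H$ be a conforming simplicial mesh of $\Omega$ and let $\cT_h$ be a conforming refinement. Denote the hat function of a vertex $z$ of $\cT_h$ by $\varphi_z$. We make two assumptions.
\begin{itemize}
\item[(M1)] The meshes are shape regular and quasi-uniform, and $H\le Ch$. Every $(d-1)$-dimensional face of $\cT_H$ contains a vertex of $\cT_h$ in its relative interior.
\item[(M2)] $a_{zz'}:=(\nabla\varphi_z,\nabla\varphi_{z'})\le0$ for $z\ne z'$.
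\end{itemize}
For $d=2$ they hold for the midpoint refinement of a quasi-uniform nonobtuse triangulation, which gives the element of \cite{GS}. For $d=3$ they hold for Kuhn triangulations of cubic grids with $H=3h$.

Let $\bV_h\subset\bV$ and $\bQ_h\subset\bQ$ consist of the continuous piecewise linear fields on $\cT_h$. Let $M_H$ be the piecewise constants on $\cT_H$. Put $X_h=\bV_h\times M_H$ and $\bQ_{ad}^h=\bQ_h\cap\bQ_{ad}$. By convexity, the constraint only has to be imposed at the vertices.

The discrete state with data $(\bff,\bx_h)$ is the pair $U_h=(\bu_h,p_H)$ with $(\bu_h-\bx_h,p_H)\in X_h$ and $\cB(U_h,Z_h)=(\bff,\bz_h)$ on $X_h$. We write $\bu_h=S_h(\bff,\bx_h)$. The discrete control $\by_h$ minimizes $J(S_h(\bff,\bx_h),\bx_h)$ over $\bQ_{ad}^h$. Define $\Theta_h$ and $\Pi_h$ as before, with $S_h$, $\bQ_h$ and $\bQ_{ad}^h$. Let $R_h:\bQ\to\bQ_h$ be the Ritz projection and $\cJ_h$ the nodal interpolation.

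\begin{proposition}[\bf Discrete optimality system]\label{prop:dopt}
Under \textup{(M1)}, $\cB$ is inf-sup stable on $X_h$, uniformly in $h$. The discrete control exists, is unique, and is characterized by $\bu_h=S_h(\bff,\by_h)$ and $\by_h=\Pi_h\Theta_h(\bu_h-\bu_d)$.
\end{proposition}
\begin{proof}
As in \cite{GS}, one builds a Fortin operator. Start from the Scott--Zhang interpolant. Correct its integral over each coarse face not contained in $\Gamma_C$ by a multiple of the hat function of a vertex inside that face. This hat function vanishes on all other coarse faces, and scaling gives $H^1$ stability. The rest is as in Proposition \ref{prop:opt}.
\end{proof}

\section{Error Analysis}\label{sec:err}
We assume (M1), (M2) and the hypotheses of Theorem \ref{thm:control}. We write $\alpha=\alpha_d(K)$ and take $h$ small. Constants may depend on $K$, $\rho$, the data and the mesh constants, but not on $h$. For $\be_h\in\bQ_h$ and a vertex $z\notin\Gamma_N$ put $\mathbf r_z(\be_h)=\sum_{z'}a_{zz'}\be_h(z')$.

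\begin{lemma}[\bf Maximum principle for polyhedra]\label{lem:dmp}
Let $\be_h\in\bQ_h$ and $\varepsilon>0$. Suppose that $\mathbf r_z(\be_h)=\bo$ at interior vertices. At each vertex on $\Gamma_C$ suppose that $\mathbf r_z(\be_h)=\sum_it_i\bn_i$, where
\[
t_i>0\ \Longrightarrow\ \bn_i\cdot\be_h(z)\le\varepsilon,\qquad t_i<0\ \Longrightarrow\ \bn_i\cdot\be_h(z)\ge-\varepsilon .
\]
Then $\|\be_h\|_\infty\le C\varepsilon$, where $C$ depends only on the vectors $\bn_i$.
\end{lemma}
\begin{proof}
We may take $\varepsilon=1$. Let $L$ range over the intersections of the hyperplanes $\bn_i^\perp$, including $\R^d$. There are finitely many, so for some $M$
\[
\dist(\bk,L\cap\bn_i^\perp)^2\le M\big(\dist(\bk,L)^2+(\bn_i\cdot\bk)^2\big)\quad\text{for all }\bk,\ L,\ i .
\]
Put $\tau_0=0$ and $\tau_{j+1}=\tau_j+M(\tau_j+4)+1$, and define
\[
\Psi_0(\bk)=\max_L\big(|\bk|^2-\dist(\bk,L)^2+\tau_{\operatorname{codim}L}\big).
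\]
This function is convex, and $|\bk|^2\le\Psi_0(\bk)\le|\bk|^2+\tau_d$.

Let $|\bn_i\cdot\bk|\le2$, and let $L$, of codimension $j$, attain the maximum. Comparison with $\R^d$ gives $\dist(\bk,L)^2\le\tau_j$. If $L\not\subset\bn_i^\perp$, then $L\cap\bn_i^\perp$ gives a value of at least $|\bk|^2+\tau_j+1$, which is larger. So $L\subset\bn_i^\perp$. Hence $\Psi_0$ is constant in the direction $\bn_i$ on the slab $|\bn_i\cdot\bk|\le2$.

Let $\Psi$ be the convolution of $\Psi_0$ with an even mollifier supported in the unit ball. It is smooth and convex, $\Psi(\bk)\ge|\bk|^2$, and $\bn_i\cdot\nabla\Psi(\bk)=0$ for $|\bn_i\cdot\bk|\le1$. By convexity, $\bn_i\cdot\nabla\Psi\le0$ where $\bn_i\cdot\bk\le1$, and $\bn_i\cdot\nabla\Psi\ge0$ where $\bn_i\cdot\bk\ge-1$. The rows of $(a_{zz'})$ sum to zero, so (M2) and the hypotheses give
\[
\sum_{z'}a_{zz'}\Psi(\be_h(z'))\le\nabla\Psi(\be_h(z))\cdot\mathbf r_z(\be_h)\le0\quad\text{for }z\notin\Gamma_N .
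\]
The scalar discrete maximum principle yields $|\be_h(z)|^2\le\Psi(\be_h(z))\le\Psi(\bo)$.
\end{proof}

\begin{lemma}[\bf Stability of the discrete projection]\label{lem:proj}
Let $\bw=\Theta(\bu-\bu_d)$. For every $\bw_h\in\bQ_h$,
\[
\|\by-\Pi_h\bw_h\|_\infty\le C\big(\|\bw_h-R_h\bw\|_\infty+h^{1+\alpha}|\ln h|\big).
\]
\end{lemma}
\begin{proof}
Extend the mesh by reflection, and extend $\by-R_h\by$ evenly across $\Gamma_C$ and oddly across $\Gamma_N$. Galerkin orthogonality is preserved. The interior estimate of Schatz and Wahlbin \cite[Corollary 5.1]{SW} then gives the first inequality in
\begin{equation}\label{eq:ritz}
\|\by-R_h\by\|_\infty\le C\big(|\ln h|\,\|\by-\cJ_h\by\|_\infty+\|\by-R_h\by\|_0\big)\le Ch^{1+\alpha}|\ln h| .
\end{equation}
The second follows from Theorem \ref{thm:control} and $\|\by-R_h\by\|_0\le Ch\|\by-\cJ_h\by\|_1$.

Put $\bx_h=\Pi_h\bw_h$ and $\be_h=(\bx_h-\bw_h)-R_h(\by-\bw)$. Both parts have zero residual at interior vertices. Let $z\in\Gamma_C$. Then $\mathbf r_z(\bx_h-\bw_h)$ is a nonnegative combination of the $\bn_i$ with $\bn_i\cdot\bx_h(z)=b_i$. For these indices, $\bn_i\cdot(\bx_h-\by)(z)\le0$.

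Next, $\mathbf r_z(R_h(\by-\bw))=\int_{\Gamma_C}\bmu\varphi_z$. By \eqref{eq:sig} this is a nonnegative combination of those $\bn_i$ for which $\bn_i\cdot\by-b_i$ has a zero in $\Gamma_C\cap\operatorname{supp}\varphi_z$. That function is nonnegative and of class $C^{1,\alpha}$ on $\Gamma_C$, so its value at $z$ is at most $Ch^{1+\alpha}$. For these indices, $\bn_i\cdot(\bx_h-\by)(z)\ge-Ch^{1+\alpha}$.

Finally, $\be_h-(\bx_h-\by)=(\by-R_h\by)-(\bw_h-R_h\bw)$. So Lemma \ref{lem:dmp} applies with $\varepsilon=\|\by-R_h\by\|_\infty+\|\bw_h-R_h\bw\|_\infty+Ch^{1+\alpha}$, and \eqref{eq:ritz} gives the result.
\end{proof}

\begin{theorem}[\bf Pointwise error estimate of control and $L^2$-estimate of velocity]\label{thm:error}
Let $\Omega$ be the periodic channel with $d\in\{2,3\}$, and let $K\subset\R^d$ be a polyhedron. Let $\bff\in\mathbf L^2(\Omega)$ and $\bu_d\in\mathbf L^q(\Omega)$ with $2d<q<\infty$. Under \textup{(M1)} and \textup{(M2)}, for small $h$,
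\[
\|\by-\by_h\|_\infty+\|\bu-\bu_h\|_0\le Ch^{1+\alpha_d(K)}|\ln h| .
\]
\end{theorem}
\begin{proof}
We use the three linear estimates of Lemma \ref{lem:lin} below. Put $\delta=h^{1+\alpha}|\ln h|$ and $\bF=\bu-\bu_d\in\mathbf L^q(\Omega)$. Let $\tilde\by_h=\Pi_h\Theta_h\bF$ and $\tilde\bu_h=S_h(\bff,\tilde\by_h)$. As $\alpha\le\frac12$, Lemma \ref{lem:proj} and \eqref{eq:lin3} give $\|\by-\tilde\by_h\|_\infty\le C\delta$. Then \eqref{eq:lin1} gives $\|\bu-\tilde\bu_h\|_0\le C\delta$.

The variational inequalities for $\by_h$ and $\tilde\by_h$ imply
\begin{align*}
\rho\,a(\by_h,\tilde\by_h-\by_h)+(\bu_h-\bu_d,\tilde\bu_h-\bu_h)&\ge0,\\
\rho\,a(\tilde\by_h,\by_h-\tilde\by_h)+(\bu-\bu_d,\bu_h-\tilde\bu_h)&\ge0 .
\end{align*}
Their sum gives $(\bu-\bu_h,\bu_h-\tilde\bu_h)\ge0$. Hence $\|\bu-\bu_h\|_0\le\|\bu-\tilde\bu_h\|_0\le C\delta$.

Now $\by_h=\Pi_h\bw_h$ with $\bw_h=\Theta_h\bF+\Theta_h(\bu_h-\bu)$. By \eqref{eq:lin2} and \eqref{eq:lin3}, $\|\bw_h-R_h\Theta\bF\|_\infty\le C\delta$. Lemma \ref{lem:proj} completes the proof.
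\end{proof}

\subsection{Some linear estimates for the Stokes operator}
\begin{lemma}\label{lem:lin}
For $\bx_h\in\bQ_h$, and for any $\bF$ for which the right sides are finite,
\begin{align}
\|\bu-S_h(\bff,\bx_h)\|_0&\le C\big(h^{1+\alpha}+\|\by-\bx_h\|_\infty\big),\label{eq:lin1}\\
\|\Theta_h\bF\|_\infty&\le C\|\bF\|_0,\label{eq:lin2}\\
\|\Theta_h\bF-R_h\Theta\bF\|_\infty&\le Ch^{3/2}\|\bF\|_{L^q}.\label{eq:lin3}
\end{align}
\end{lemma}
\begin{proof}
\emph{Estimate \eqref{eq:lin1}.} Let $E=(\be,e_p)$ be the difference between $(\bu,p)$ and the discrete state with data $(\bff,\bx_h)$. Then $\cB(E,\cdot)=0$ on $X_h$. Compare the discrete velocity with $\bx_h$ plus the Scott--Zhang interpolant of $\bu-\by$. Stability, Theorem \ref{thm:control} and an inverse inequality give
\[
\|E\|\le C\big(h^{1/2}+\|\by-\bx_h\|_1\big)\le C\big(h^\alpha+h^{-1}\|\by-\bx_h\|_\infty\big).
\]
Let $\Phi=(\bphi,r)$ be the adjoint state of $\be$, with interpolant $\Phi_h\in X_h$. Green's formula and (R1) give
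\[
\|\be\|_0^2=\cB(\Phi-\Phi_h,E)-\int_{\Gamma_C}(\partial_n\bphi-r\bn)\cdot(\by-\bx_h)\le C\|\be\|_0\big(h\|E\|+\|\by-\bx_h\|_\infty\big).
\]

\emph{Estimate \eqref{eq:lin2}.} Fix a vertex $z$ and a unit vector $\ba$. Define $\bG_h\in\bQ_h$ by $a(\bG_h,\bx_h)=\ba\cdot\bx_h(z)$ on $\bQ_h$. Put $\lambda=|\ln h|^{1/2}$ for $d=2$ and $\lambda=h^{-1/2}$ for $d=3$. The discrete Sobolev inequality $\|\bx_h\|_\infty\le C\lambda\|\bx_h\|_1$ gives $\|\bG_h\|_1\le C\lambda$.

From now on $U$ and $U_h$ are the continuous and discrete states with data $(\bo,\bG_h)$, and $E=(\be,e_p)=U-U_h$. Then $E\in X$, $\|E\|\le C\lambda$, $\cB(E,\cdot)=0$ on $X_h$, and
\begin{equation}\label{eq:rep}
\rho\,\ba\cdot(\Theta_h\bF-R_h\Theta\bF)(z)=(\bF,\be).
\end{equation}
Duality and (R1) give, for every regular functional $\ell$,
\begin{equation}\label{eq:dual}
|\ell(E)|\le Ch\lambda\|\ell\|_* .
\end{equation}
In particular $\|\be\|_0\le Ch\lambda\le C$. Moreover $\|R_h\Theta\bF\|_\infty\le C(1+h\lambda)\|\Theta\bF\|_2$. Together with \eqref{eq:Thetareg} and \eqref{eq:rep}, this proves \eqref{eq:lin2}.

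\emph{Estimate \eqref{eq:lin3}.} Let $\sigma$ be a smooth function on $\overline\Omega$ with $\sigma(z)=0$. We claim that
\begin{equation}\label{eq:weight}
\|\sigma E\|\le Ch\lambda .
\end{equation}
We use superapproximation: for a finite element pair $Z_h$, the interpolation error of $\sigma Z_h$ is at most $Ch\|Z_h\|$. We also use the commutator $\mathcal C(Y,Z)=\cB(\sigma Y,Z)-\cB(Y,\sigma Z)$. For $Y=(\bv,\varpi)$ it equals
\[
\int_\Omega\big((\bv\otimes\nabla\sigma):\nabla\bz-\nabla\bv:(\bz\otimes\nabla\sigma)+\varpi\,\bz\cdot\nabla\sigma-\chi\,\bv\cdot\nabla\sigma\big).
\]
It is antisymmetric, and $\mathcal C(Y,\cdot)$ is regular with $\|\mathcal C(Y,\cdot)\|_*\le C\|Y\|$.

Define $\bw\in\bQ$ by $a(\bw,\bx)=a(\sigma\bG_h,\bx)-a(\bG_h,\sigma\bx)$ on $\bQ$. The right side is regular, so $\|\bw\|_2\le C\lambda$. As $\sigma(z)=0$, we have for $\bx_h\in\bQ_h$
\[
a(\sigma\bG_h-\bw,\bx_h)=a\big(\bG_h,\sigma\bx_h-\cJ_h(\sigma\bx_h)\big)\le Ch\lambda\|\bx_h\|_1 .
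\]
The field $\sigma\bG_h-\bw$ is within $Ch\lambda$ of $\bQ_h$ in $H^1$. It follows that $\|\sigma\bG_h-\bw\|_1\le Ch\lambda$.

The pair $\sigma U$ satisfies $\cB(\sigma U,\cdot)=\mathcal C(U,\cdot)$ on $X$, with Dirichlet values $\sigma\bG_h$. Replacing these values by $\bw$ changes the pair by at most $Ch\lambda$. By (R1), the new pair has norm at most $C\lambda$ in $\mathbf H^2\times H^1$. Thus both $\sigma U$ and $\sigma U_h$ are within $Ch\lambda$ of finite element pairs. Since $\sigma E\in X$, the Scott--Zhang projection shows that $\sigma E$ is within $Ch\lambda$ of $X_h$. For $Z_h\in X_h$, orthogonality, superapproximation and \eqref{eq:dual} give
\[
\cB(\sigma E,Z_h)=\cB(E,\sigma Z_h)-\mathcal C(Z_h,E)\le Ch\lambda\|Z_h\| .
\]
Discrete inf-sup stability now proves \eqref{eq:weight}.

Apply \eqref{eq:weight} with the weights $x_d-z_d$, $\sin2\pi(x_j-z_j)$ and $1-\cos2\pi(x_j-z_j)$ for $j<d$. With $D(x)=h+\dist(x,z)$, and using $\|\be\|_0+h\|E\|\le Ch\lambda$, we obtain $\|D\nabla\be\|_0+\|De_p\|_0\le Ch\lambda$. Let $\Phi$ be the adjoint state of $\bF$ and let $1/s=1/2-1/q$. By (R2) and H\"older's inequality,
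\[
|(\bF,\be)|=|\cB(\Phi-\Phi_h,E)|\le Ch^2\lambda\,\|D^{-1}\|_{L^s}\|\bF\|_{L^q}.
\]
For $d=3$ we have $s<3$, so $\|D^{-1}\|_{L^s}\le C$. For $d=2$ we have $\|D^{-1}\|_{L^s}\le Ch^{-2/q}$ with $q>4$. In both cases \eqref{eq:rep} gives \eqref{eq:lin3}.
\end{proof}

\section{Sharpness and Examples}\label{sec:ex}
\begin{theorem}[\bf Sharpness for the control problem]\label{thm:sharp}
Let $d\in\{2,3\}$ and $2d<q<\infty$, and let $K\subset\R^d$ be a polyhedron that is not affine. For $\bff=\bo$ there is $\bu_d\in\mathbf L^q(\Omega)$ whose optimal control is in no class $C^{1,\alpha'}(\Gamma_C)$ with $\alpha'>\alpha_d(K)$. Under \textup{(M1)}, for some $c>0$ and all small $h$, this control satisfies
\[
\inf_{\bx_h\in\bQ_h}\|\by-\bx_h\|_{L^\infty(\Gamma_C)}\ge c\,h^{1+\alpha_d(K)} .
\]
\end{theorem}
\begin{proof}
Take $\bk$ and $\bv$ from Step 4 of the proof of Theorem \ref{thm:reg}. Then $\bv$ is of class $C^1$. On the flat boundary, $\partial_n\bv\cdot\bv=0$ and $\partial_n\bv\cdot(\bk'-\bk)\ge0$ for $\bk'\in K$. Let $\eta\ge0$ be a radial cutoff that is supported in $B_{1/4}$ and equals one near $0$. For small $\tau>0$ the field
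\[
\tilde\by=(1-x_d^2)\bk+\tau\eta\bv
\]
lies in $\bQ_{ad}$ and has a bounded Laplacian. On $\Gamma_C$ it satisfies $\partial_n\tilde\by\cdot(\bk'-\tilde\by)\ge0$ for all $\bk'\in K$.

Let $\by$ be harmonic with the boundary values of $\tilde\by$. Then $\by-\tilde\by\in\mathbf W^{2,q}(\Omega)$, so $\mathbf N=(\mathbf N',N_d)=\rho\,\partial_n(\by-\tilde\by)$ lies in $\mathbf W^{1-1/q,q}(\Gamma_C)$. Choose $\bpsi\in W^{3,q}(\Omega;\R^{d-1})$ and $r\in W^{1,q}(\Omega)$, both zero near $\Gamma_N$, with
\[
\bpsi=\partial_d\bpsi=\bo,\qquad\partial_d^2\bpsi=-\mathbf N',\qquad r=N_d\quad\text{on }\Gamma_C .
\]
The field $\bphi=(\partial_d\bpsi,-\nabla'\cdot\bpsi)$ is divergence free and vanishes on $\Gamma_C$, where $\partial_n\bphi-r\bn=\mathbf N$. So $(\bphi,r)$ is the adjoint state of $\bF=-\Delta\bphi+\nabla r\in\mathbf L^q(\Omega)$. By \eqref{eq:Thetareg}, $\partial_n(\by-\Theta\bF)=\partial_n\tilde\by$ on $\Gamma_C$, and hence $\by=\Pi\Theta\bF$. By Proposition \ref{prop:opt}, $\by$ is the optimal control for $\bu_d=S(\bo,\by)-\bF$. This target lies in $\mathbf L^q(\Omega)$ by (R1).

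On some ray in $\Gamma_C$ we have $\by(t\omega)=\bk+t^{1+\alpha_d(K)}\ba$ for small $t$, with $\ba\ne\bo$. This proves the first claim. The segment $h\le t\le2h$ meets a bounded number of elements, so $\bx_h$ is affine on a subinterval of length at least $ch$. A second difference over that subinterval gives the lower bound.
\end{proof}

\begin{example}
Boxes, the simplex $\{k_i\ge0,\ \sum_ik_i=1\}$ and the cone $\{k_1\ge\dots\ge k_m\}$ have no obtuse dihedral angle. Their exponent is $\frac12$ in every dimension. The last case gives the optimal $C^{1,1/2}$ regularity for any number of membranes that are ordered along a hyperplane.
\end{example}

\begin{example}
Let $d=m=3$, and let $K$ be the product of a regular $N$-gon, $N\ge4$, for the tangential velocity and an interval for the normal velocity. Theorem \ref{thm:value} gives $\alpha_3(K)=2/N$. By Theorems \ref{thm:error} and \ref{thm:sharp}, the worst case pointwise order is $1+2/N$, up to the logarithm.
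\end{example}

\begin{example}[\bf The exponent can depend on the dimension]\label{ex:seven}
Let $E$ be the adjacency matrix of the cycle with seven vertices. Let $K\subset\R^7$ be the cone generated by a basis $\ba_1,\dots,\ba_7$ with Gram matrix $\mathrm{Id}-\varepsilon E$. We show that $\alpha_3(K)<\alpha_2(K)$ for small $\varepsilon>0$.

Take $d=3$ and $\kappa=1+\beta=\kappa_3(K)$, with the notation of \eqref{eq:flux}. Let two unit vectors $e,e'\in\R^2$ enclose the angle $2\vartheta$. Symmetrize the integrand below in $e$ and $e'$, and substitute for $s$ the sine of the angle from their bisector. This gives
\[
\int_{\partial\Sigma}(e\cdot\omega')_+^\beta(e'\cdot\omega')_+^{1+\beta}=\cos\vartheta\int_{|s|<\cos\vartheta}(\cos^2\vartheta-s^2)^\beta\,ds,
\]
which is proportional to $\cos^{2\kappa}\vartheta$. Let $e_j$ have polar angle $6\pi j/7$. Then $-e_j$ and $e_{j+1}$ enclose the angle $\pi/7$. Since $2\kappa\le3$, \eqref{eq:flux} gives $A_\kappa(\psi_{e_j},\psi_{e_{j+1}})\ge I\cos^3(\pi/14)$. By Lemma \ref{lem:degree},
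\[
0\le A_\kappa^*\Big(\sum_j\psi_{e_j}\ba_j\Big)\le7I\Big(\cos\pi\beta-2\varepsilon\cos^3\frac\pi{14}\Big).
\]
As $\alpha_3(K)\le\beta$, we conclude that $\cos(\pi\alpha_3(K))\ge2\varepsilon\cos^3(\pi/14)$.

By Theorem \ref{thm:value}(a), $\cos(\pi\alpha_2(K))$ is the largest value of $(-\bk\cdot\bk')_+$ over unit vectors of one corner. A corner is generated by some of the $\ba_j$, projected orthogonally to the others. The Gram matrix of these generators is a principal submatrix of $\mathrm{Id}-\varepsilon E$, up to $O(\varepsilon^2)$. For the nonnegative coefficient vectors $s,s'\in\R^7$ of $\bk,\bk'$ we therefore have
\[
-\bk\cdot\bk'=-s\cdot s'+\varepsilon\,s\cdot Es'+O(\varepsilon^2).
\]
If this is positive, then $s\cdot s'=O(\varepsilon)$. So limit points of $s$ and $s'$ as $\varepsilon\to0$ are unit vectors with disjoint supports. The cycle is odd, so the edges joining these supports lie in a path with seven vertices. That path has spectral radius $2\cos(\pi/8)$. Hence
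\[
\cos(\pi\alpha_2(K))\le2\varepsilon\cos(\pi/8)+o(\varepsilon).
\]
Since $\cos(\pi/8)<0.924<0.926<\cos^3(\pi/14)$, the claim follows.
\end{example}

\begin{remark}
For a general $K\subset\R^3$, the exponent $\alpha_3(K)$ is characterized by Lemma \ref{lem:degree}, but we do not know whether it always equals $\alpha_2(K)$. The error analysis does not cover domains with corners or meshes that violate (M2). We do not claim that the logarithm or the $L^2$ bound for the velocity is sharp.
\end{remark}

\end{document}
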